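# Age-upon-Decisions Minimizing Scheduling in FCFS Queues: To Plan Ahead or to Be Acknowledged?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends updates through a non-preemptive first-come-first-served (FCFS) queue with i.i.d. service times. A monitor uses them at decision epochs that are either fixed in advance, or random, independent of the queue and unobserved by the sensor. We ask how much the average age upon decisions (AuD) grows if the sensor must plan all updates in advance instead of reacting to acknowledgments. In both cases the sensor knows the service and decision laws and may randomize. The answer is governed by the Theil index $\eta$ of the service time $S$, which is at most $\ln(\mathbb E[S^2]/\mathbb E[S]^2)$. We prove that 1) for every such decision process, planning ahead loses at most a factor $O(\sqrt{1+\eta})$; 2) this order is attained by two-valued service times and an irregular deterministic decision process, so no universal constant exists; 3) for periodic or Poisson decisions, the loss is at most an absolute constant for every service law with finite mean. With periodic decisions, however, periodic arrivals can be worse by an unbounded factor, whatever their rate and offset. The constants in our upper bounds are not optimized.

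## I. Introduction

Many Internet of Things (IoT) devices only transmit. They follow a stored timetable and never learn whether an update has been delivered or is still queued. Other devices receive acknowledgments and can hold an update back while the server is busy. A designer choosing between the two needs to know what the return link buys.

The usual measure of freshness is the age of information (AoI), averaged over time [1]. Dong, Chen, Liu, Fan and Letaief [2] instead measure the age at the epochs when the monitor acts, and call it *age upon decisions*. They schedule arrivals without feedback, and show that aligning periodic arrivals with periodic decisions can bring the average AuD below the average AoI.

### A. Motivations

The sensor can thus exploit the pattern of decisions. For an irregular pattern, however, it faces a conflict.

*Example 1:* A controller makes many decisions during a maneuver and an important one some time later. The early decisions call for many updates. If one of these has a long service, a sensor with acknowledgments pauses. A sensor without them keeps sending, and a second long service in the backlog may spoil the later decision. ∎

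We ask whether this conflict can be planned away: *for an arbitrary decision process, how close can a schedule fixed in advance come to the best policy with acknowledgments?*

### B. Main Contributions

All results concern i.i.d. FCFS service and decisions independent of the queue.

- *Worst-case value of acknowledgments:* Over service laws with Theil index at most $\eta$, the largest ratio between the two optimal average AuDs is $\Theta(\sqrt{1+\eta})$. The upper bound allows infinite variance.
- *A conversion algorithm:* We turn any feedback policy into a randomized open-loop policy by simulating it and thinning the result. Up to an additive mean service time, the guarantee holds at all instants simultaneously.
- *Regular decisions:* For periodic and Poisson decisions the ratio is bounded by an absolute constant. For one isolated decision, an explicit schedule achieves expected AuD at most $e$ times the mean service time, plus an arbitrarily small term.

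### C. Organization

Section II discusses earlier work and Section III defines the model. Section IV treats general decision processes and Section V treats regular ones. Section VI concludes. Proofs are collected in the Appendix.

## II. Related Work

Work on AuD has mainly evaluated particular arrival processes. Renewal arrivals with Poisson decisions, and $D/M/1/D$ systems, are studied in [2]. Poisson arrivals with general service are studied in [3]. For time-average age, periodic arrivals are optimal among renewal arrivals to an exponential FCFS server [4].

With acknowledgments, Sun *et al.* [5] minimize the time-average age. Age at query instants is optimized over an erasure channel in [6]. The work closest to ours is that of Ildiz *et al.* [7]. They reduce Poisson queries to the time-average problem. For service times in a bounded interval $[B_L,B_U]$ with $B_L>0$, they find the optimal feedback policy for a single query and for periodic queries more than $4B_U$ apart. We know of no earlier comparison of the feedback and open-loop optima for general decision processes.

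Several of our tools are borrowed. The ratio we study is an adaptivity gap in the sense of [8], and running an adaptive policy on simulated data is a known way to bound such gaps [9]. Our surrogate for the age is the cost function of online bidding, and Proposition 4 uses the randomized geometric strategy for that problem [10]. The queueing analysis uses the stopping argument of Hoffmann-Jørgensen [11] and the separation of one large summand as in Erdős [12].

## III. System Model

Updates are generated at epochs $0\le t_1\le t_2\le\cdots$, where $t_k=\infty$ is allowed. Update $k$ has service time $S_k$ and departs at
$$t_k'=\max\{t_k,t_{k-1}'\}+S_k. \tag{1}$$
We set $t_0=t_0'=0$, so the monitor starts with a fresh update. The age at time $u$ is
$$\Delta(u)=u-\max\{t_k: k\ge0,\ t_k'\le u\}.$$

We make two assumptions.

- **A1** The $S_k$ are i.i.d. copies of $S\ge0$, with mean $m\in(0,\infty)$ and tail $\bar G(x)=\Pr\{S>x\}$.
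- **A2** The decision epochs $0\le\tau_1\le\tau_2\le\cdots$ tend to infinity. They are independent of the service times and of the sensor's randomness. They may be deterministic.

*Definition 1:* In a *feedback policy*, $t_k$ is a measurable function of $S_1,\dots,S_{k-1}$ and an independent random seed. In an *open-loop policy*, $t_k$ is a function of the seed alone. A *timetable* is a deterministic open-loop policy with finitely many epochs in each bounded interval. All policies may depend on the service and decision laws.

Every causal use of acknowledgments is a feedback policy in this sense. The average AuD of a policy $\pi$ is
$$\bar\Delta_{\rm D}(\pi)=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\mathbb E[\Delta^\pi(\tau_j)].$$
Its infima over feedback and open-loop policies are $\bar\Delta_{\rm fb}$ and $\bar\Delta_{\rm ol}$, respectively.

*Definition 2:* The *Theil index* [13] of the service time is
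$$\eta=\mathbb E\Big[\frac Sm\ln\frac Sm\Big],\qquad 0\ln0=0 .$$

Write $\kappa=\mathbb E[S^2]/m^2$. Jensen's inequality gives $0\le\eta\le\ln\kappa$. For exponential service, $\eta\approx0.42$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## IV. Average AuD with General Decisions

### A. The Value of Acknowledgments

**Theorem 1:** Assume A1 and $\eta<\infty$. For every feedback policy $\pi$ there is a randomized open-loop policy $\sigma$ such that
$$\mathbb E[\Delta^\sigma(u)]\le C\sqrt{1+\eta}\,\big(\mathbb E[\Delta^\pi(u)]+m\big)\quad\text{for all }u\ge0. \tag{2}$$
Consequently, for every decision process satisfying A2,
$$\bar\Delta_{\rm ol}\le C\sqrt{1+\eta}\;\bar\Delta_{\rm fb}.$$

*Proof:* Given in Appendix D. ∎

**Theorem 2:** For every sufficiently large $\eta$, there are a two-valued service law with Theil index $\eta=\ln\kappa$ and a deterministic decision process, repeating in identical frames, such that $0<\bar\Delta_{\rm fb}<\infty$ and
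$$\bar\Delta_{\rm ol}\ge\frac{\sqrt\eta}{384}\,\bar\Delta_{\rm fb}.$$

*Proof:* Given in Appendix E. ∎

The two theorems have the following consequences.

- i) For a fixed service law with $\eta<\infty$, acknowledgments are worth a bounded factor, uniformly over decision processes.
- ii) Over laws with $\mathbb E[S^2]\le\kappa m^2$, the worst-case factor is $\Theta(\sqrt{1+\ln\kappa})$.
- iii) The policy $\sigma$ in (2) depends on $\pi$ and the service law only. It can therefore replace $\pi$ for several monitors with different decision processes.

### B. Construction of the Open-Loop Policy

*1) Bidding Cost*

Fix a timetable $A=(t_k)$ and a time $u$. Let $n$ be the number of indices $k\ge1$ with $t_k\le u$. The *lags* at $u$ are
$$a_j=a_j(u)=u-t_{n-j},\qquad 0\le j\le n.$$
Thus $a_0,\dots,a_{n-1}$ belong to updates, newest first, and $a_n=u$. Define
$$\varphi_A(u)=a_0+\sum_{j=0}^{n-1}a_{j+1}\bar G(a_j)=(u-t_n)+\sum_{k=1}^n(u-t_{k-1})\bar G(u-t_k). \tag{3}$$
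This is the expected total payment of a bidder who pays $a_0,a_1,\dots,a_n$ in turn and stops once a bid is at least $S$. It ignores queueing, yet it bounds every feedback policy from below.

**Proposition 1:** Let $\pi$ be a feedback policy, and let $A_\pi$ be the random timetable formed by the epochs at which its services start. For every $u\ge0$,
$$\mathbb E[\varphi_{A_\pi}(u)]\le2\,\mathbb E[\Delta^\pi(u)],\qquad \mathbb E[\Delta^\pi(u)]\ge\mathbb E[\min\{S,u\}].$$
In particular, $\bar\Delta_{\rm D}(\pi)\ge m$.

*Proof:* Given in Appendix A. ∎

*2) Thinning*

A timetable with small bidding cost may still build a long queue. To measure this, let $N_t(x)$ be its number of updates in $(t-x,t]$. Its *crowding* at scale $y$ is the nondecreasing function
$$q(y)=\max\Big\{1,\ \sup_t\mathbb E\big[N_t(\min\{S,y\})^2\big]\Big\}.$$
Since $N^2=\sum_{0\le j<N}(2j+1)$,
$$\mathbb E\big[N_t(\min\{S,y\})^2\big]=\sum_{j:\,a_j(t)<y}(2j+1)\,\bar G(a_j(t)), \tag{4}$$
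where the sum runs over updates only. Algorithm 1 reduces crowding by discarding an update unless it is much fresher than the last one kept.

> **Algorithm 1: Thinning a timetable**
>
> **Input:** a timetable $A=(t_k)$, an unbounded set $\mathcal D\subseteq[0,\infty)$, and numbers $\theta\ge m$ and $K\ge32$.
>
> 1. Let $r(t)=\theta+\inf\{\varphi_A(u)+u-t: u\in\mathcal D,\ u\ge t\}$, and set $\ell=0$.
> 2. For $k=1,2,\dots$: if $t_k-\ell\ge K\,r(t_k)$, keep $t_k$ and set $\ell=t_k$. Otherwise discard $t_k$.
>
> **Output:** the timetable $B$ of kept epochs.

**Proposition 2:** Consecutive epochs of $B$ are at least $K\theta$ apart, and
$$\varphi_B(u)\le5K\big(\varphi_A(u)+\theta\big)\quad\text{for }u\in\mathcal D. \tag{5}$$
The crowding of $B$ satisfies
$$q(y)\le3+\frac6K\ln\Big(1+\frac ym\Big)\quad\text{for }y>0. \tag{6}$$

*Proof:* Given in Appendix B. ∎

*3) Queueing Analysis*

Let $v(y)=\mathbb E[\min\{S,y\}^2]$. The next result bounds the age in the actual queue, without any stationarity.

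**Proposition 3:** Let $B$ be a timetable with crowding $q$ whose consecutive updates are at least $32m$ apart. For every $u\ge0$,
$$\mathbb E[\Delta^B(u)]\le2\varphi_B(u)+C\,I,\qquad I=\int_0^\infty\frac{q(y)v(y)}{y^2}\,dy .$$

*Proof:* Given in Appendix C. ∎

These propositions explain the square root. Thinning multiplies the bidding cost by $O(K)$ and leaves a queueing term $I=O(m(1+\eta/K))$. The two balance when $K$ is of order $\sqrt{1+\eta}$.

## V. Average AuD with Regular Decisions

### A. Periodic and Poisson Decisions

The unbounded loss in Theorem 2 cannot occur for either of the decision processes studied in [2].

**Theorem 3:** Assume A1 and A2. If the decisions are periodic, $\tau_j=jP$, or form a Poisson process, then
$$\bar\Delta_{\rm ol}\le C\,\bar\Delta_{\rm fb}.$$
The constant depends neither on the service law nor on the decision rate.

*Proof:* Given in Appendix F. ∎

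The Poisson case is essentially a statement about time-average age and is included for completeness. There, periodic arrivals suffice. For periodic decisions they do not, even with an optimized offset.

*Example 2:* Let $M\ge2$ be an integer. Let $S=M$ with probability $1/M$, $S=M^3$ with probability $1/M^3$, and $S=0$ otherwise. Then $m=2$ and $\kappa=(M+M^3)/4$.

Take arrivals with any period $X$ and any offset. At every large time $u$, one of three cases shows that $\mathbb E[\Delta(u)]\ge M/4$.

- If $a_0\ge M$, then $\Delta(u)\ge M$.
- If $a_0<M$ and $X\ge M^2/4$, the newest update is undelivered with probability at least $1/M$. In that event $\Delta(u)\ge X$.
- If $X<M^2/4$, at least $M$ lags lie in $[M^3/2,M^3)$. With probability at least $1/(2M^2)$, one of these updates has service time $M^3$. In that event $\Delta(u)\ge M^3/2$.

Now let $P=3M^3$, and send three updates per decision, at lags $M^3$, $M$ and $0$. The first always finds the server free, so the AuD is at most $M^3$. If none of the three has service time $M^3$, the AuD is at most $M$, and it is zero unless one of the last two has service time $M$. The expected AuD is therefore at most $3+2=5$. Periodic arrivals lose a factor of at least $M/20$, which is of order $\kappa^{1/3}$. ∎

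### B. An Isolated Decision

For a single decision, a small constant is available without knowledge of the service law.

**Proposition 4:** Assume A1. Fix $u>0$ and $\varepsilon>0$, and let $V$ be uniform on $[0,1)$. Send updates at those epochs $u-\varepsilon e^{j+V}$, $j=0,1,\dots$, that are nonnegative, and at no others. Then
$$\mathbb E[\Delta(u)]\le e\,(m+\varepsilon).$$

*Proof:* Given in Appendix G. ∎

By Proposition 1, no feedback policy achieves less than $\mathbb E[\min\{S,u\}]$, which tends to $m$ as $u$ grows.

## VI. Conclusion

For an FCFS queue with i.i.d. service and independent decisions, the worst-case value of acknowledgments has order $\sqrt{1+\eta}$. A large gain needs both highly variable service and decisions that are neither periodic nor Poisson. With periodic decisions, a planned schedule is always within a constant factor of optimal, although its updates may have to be unevenly spaced. We have not determined the best constants, nor the worst-case ratio for each individual service law.

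## Appendix

### A. Proof of Proposition 1

Let $b_k=\max\{t_k,t'_{k-1}\}$ and $b_0=0$. The vector $(b_1,\dots,b_k)$ is independent of $S_k$. Also $b_k\ge S_1+\dots+S_{k-1}\to\infty$, so $A_\pi=(b_k)$ is almost surely a timetable.

The events $\{b_k\le u<b_k+S_k\}$ are disjoint. On the $k$-th one, $\Delta^\pi(u)=u-t_{k-1}\ge u-b_{k-1}$. Hence
$$\mathbb E[\Delta^\pi(u)]\ge\mathbb E\sum_{k\ge1:\,b_k\le u}(u-b_{k-1})\bar G(u-b_k).$$
Moreover, $\Delta^\pi(u)\ge u-\max\{b_k:b_k\le u\}$. Adding the two bounds gives the first claim.

For $0\le x<u$, let $k$ be the first index with $b_k\ge u-x$. Whether this index equals $i$ is determined by the seed and $S_1,\dots,S_{i-1}$, so $S_k$ has the law of $S$. If $S_k>x$, only earlier updates are delivered by time $u$, and all of them were generated before $u-x$. Thus $\Pr\{\Delta^\pi(u)>x\}\ge\bar G(x)$. Integrating over $x$ gives the second claim. The last claim follows because $\tau_j\to\infty$. ∎

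### B. Proof of Proposition 2

The spacing claim holds because $r\ge\theta$.

*Bidding cost.* Fix $u\in\mathcal D$, let $n$ be as in (3), and put $F=\varphi_A(u)+\theta$. Let $\ell_i$ be the value of $\ell$ after step $i$, with $\ell_0=0$. For $i\le n$, either $t_i=\ell_i$ or $t_i$ was discarded. In both cases,
$$t_i-\ell_i\le K(F+u-t_i).$$
By (3),
$$\varphi_B(u)\le\varphi_A(u)+(t_n-\ell_n)+\sum_{k\le n,\ t_k\text{ kept}}(t_{k-1}-\ell_{k-1})\bar G(u-t_k).$$
The intervals $[\ell_i,t_i]$ appearing here have disjoint interiors.

If $u-t_i\ge F$, the interval has length at most $2K(u-t_i)$. Comparing term by term with (3), such intervals contribute at most $2K\varphi_A(u)$. The remaining intervals lie in $[u-(2K+1)F,\,u]$ and contribute at most $(2K+1)F$. Hence $\varphi_B(u)\le(4K+2)F$, which proves (5).

*Crowding.* Fix $t$ and $y$. Let $a_0<\dots<a_{N-1}$ be the lags at $t$ of updates of $B$ that are smaller than $y$. We may assume $N\ge1$. Put
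$$g_i=a_{i+1}-a_i,\qquad Q_i=\sum_{i<j<N}\bar G(a_j),\qquad h_i=\sum_{i<j<N}(a_j-a_i)\bar G(a_j).$$
Then $h_i-h_{i+1}=g_iQ_i$ for $i\le N-2$, and $h_{N-1}=0$. Markov's inequality and the spacing give $h_0\le(N-1)m\le y$.

Consider the kept epoch $s=t-a_i$, where $i\le N-2$. If $u\in[s,t]$, each epoch $t-a_j$ with $j>i$ contributes at least $(a_j-a_i)\bar G(a_j)$ to $\varphi_A(u)$. So $\varphi_A(u)\ge h_i$. If $u>t$, then $u-s>a_i$. Since $s$ was kept,
$$g_i\ge K\big(m+\min\{h_i,a_i\}\big). \tag{7}$$

Call $i\le N-2$ *good* if $h_i\le a_i$. By (7),
$$\sum_{i\text{ good}}Q_i\le\frac1K\sum_{i}\frac{h_i-h_{i+1}}{m+h_i}\le\frac1K\sum_i\ln\frac{m+h_i}{m+h_{i+1}}\le\frac1K\ln\Big(1+\frac ym\Big).$$
Let $\beta_j$ count the indices $i<j$ that are not good. The left side above equals $\sum_j(j-\beta_j)\bar G(a_j)$.

If $i$ is not good, (7) gives $a_{i+1}\ge K(m+a_i)$. Hence $a_j\ge K^{\beta_j}m$ whenever $\beta_j\ge1$. For each $j\ge1$ there are now two cases.

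- If $\beta_j\le j/2$, then $2j+1\le6(j-\beta_j)$.
- If $\beta_j>j/2$, then $\bar G(a_j)\le K^{-j/2}\le4^{-j}$ by Markov's inequality.

Therefore
$$\sum_{j<N}(2j+1)\bar G(a_j)\le1+\sum_{j\ge1}3j\,4^{-j}+\frac6K\ln\Big(1+\frac ym\Big).$$
The middle sum equals $4/3$, so (6) follows from (4). ∎

### C. Proof of Proposition 3

*Step 1: two estimates.* If a closed interval $[z,z+y]$ contains $n$ updates of $B$, then
$$n^2v(y)\le4y^2q(y). \tag{8}$$
Indeed, for $x\le y$ we have $\int_z^{z+2y}N_t(x)\,dt\ge nx$. The Cauchy–Schwarz inequality gives $n^2x^2\le2y\int_z^{z+2y}N_t(x)^2dt$. Put $x=\min\{S,y\}$ and take expectations.

The *trimmed sum* of a list of nonnegative numbers is their sum minus the largest one. It does not decrease when the list is extended. Let $R_n$ be the trimmed sum of $n$ independent copies of $S$. Then
$$\Pr\{R_n>y\}\le\Big(\frac{16\,n\,v(y)}{y^2}\Big)^2\quad\text{if }y\ge4nm. \tag{9}$$
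To see this, stop at the first partial sum exceeding $y/2$. That sum is at most $y/2$ plus the largest term. If $R_n>y$, the remaining terms must therefore also sum to more than $y/2$. By independence, $\Pr\{R_n>y\}$ is at most the square of the probability that the full sum exceeds $y/2$. The latter event is unchanged when each term is truncated at $y$. The truncated sum has mean at most $y/4$ and variance at most $nv(y)$, so Chebyshev's inequality gives (9).

*Step 2: decomposition.* Fix $u$, with lags $a_0,\dots,a_n$, and put $g_k=a_{k+1}-a_k$. In this proof we number updates backward, so that $S_j$ is the service time of the update with lag $a_j$. Unrolling (1), update $k$ is undelivered at $u$ exactly when
$$S_k+\dots+S_j>a_j\quad\text{for some }j\in\{k,\dots,n-1\}. \tag{10}$$
Under FCFS, $\Delta^B(u)$ is $a_0$ plus the sum of $g_k$ over undelivered $k$.

Let $U_k$ be the event that (10) holds for some $j$ with $\max\{S_k,\dots,S_j\}>a_j/2$. Let $Z$ be the largest $a_j$, $1\le j<n$, for which the trimmed sum of $S_0,\dots,S_j$ exceeds $a_j/2$. Here and below, the maximum of an empty set is $0$.

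If $k$ is undelivered and $U_k$ fails, any $j$ satisfying (10) has $j>k$ and $a_j\le Z$. Hence $a_{k+1}\le Z$, and
$$\mathbb E[\Delta^B(u)]\le a_0+\mathbb E[Z]+\sum_kg_k\Pr(U_k). \tag{11}$$

*Step 3: no dominant service.* Let $n(y)$ count the updates with lag at most $4y$. If $Z>0$ and $y\in[Z/4,Z/2]$, then $n(y)\ge2$ and the service times of these updates have trimmed sum greater than $y$. Thus
$$\mathbb E[Z]\le4\int_{\{y:\,n(y)\ge2\}}\Pr\{R_{n(y)}>y\}\,dy.$$
When $n(y)\ge2$, the spacing gives $n(y)m\le2(n(y)-1)m\le y/4$. By (9), and by (8) for an interval of length $4y$, the integrand is at most $2^{14}q(4y)v(4y)/y^2$. Hence
$$\mathbb E[Z]\le C\,I. \tag{12}$$

*Step 4: one dominant service.* Let $S,X_1,X_2,\dots$ be independent service times, and put $\Gamma_l=X_1+\dots+X_l$ and $\Gamma_0=0$. Call $j\in\{k,\dots,n-1\}$ *admissible for $k$* if
$$a_j<2S\quad\text{and}\quad S+\Gamma_{j-k}>a_j .$$
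Take a union bound over the position $i\ge k$ of the dominant service in $U_k$. For each fixed $i$, relabel $S_i$ as $S$ and the other service times from index $k$ onward as $X_1,X_2,\dots$. This gives
$$\Pr(U_k)\le\sum_{i\ge k}\Pr\{\text{some }j\ge i\text{ is admissible for }k\}=\mathbb E[M_k],$$
where $M_k$ is the largest value of $j-k+1$ over admissible $j$.

Nothing is admissible when $S=0$, so condition on $S=s>0$. Let $j_0$ be the number of updates with lag below $s$. The numbers $c_l=a_{j_0+l}-s$, $0\le l<n-j_0$, are the lags of the updates at time $u-s$. Define
$$J=\max\{l\ge1: c_l<s,\ \Gamma_{2l}>c_l\}.$$
For an admissible $j$, put $l=j-j_0$.

- If $l<(j_0-k)^+$, then $k<j_0$ and $j-k+1\le2(j_0-k)$.
- Otherwise $l\ge0$ and $j-k\le2l$, so $\Gamma_{2l}\ge\Gamma_{j-k}>c_l$ with $0\le c_l<s$. This forces $j>k$ and $1\le l\le J$. Hence $j-k+1\le3J$ and $a_{k+1}<2s$.

Thus $M_k\le2(j_0-k)^++3J\,\mathbf 1\{a_{k+1}<2s\}$. Multiplying by $g_k$ and summing,
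$$\sum_kg_kM_k\le2\sum_{j<j_0}a_{j+1}+6sJ. \tag{13}$$

*Step 5: the mean of $J$.* We continue to condition on $S=s$. Let $N$ range over $1,2,4,\dots$. If $2N\le J<4N$, then $c_{2N}<s$ and $\Gamma_{8N}>c_{2N}$. So either one of $X_1,\dots,X_{8N}$ exceeds $c_N$, or their trimmed sum exceeds $y=c_{2N}-c_N$.

Here $32Nm\le y<s$, and a closed interval of length $y$ contains $N+1$ updates. By (8) and (9), the second alternative has probability at most $(512\,q(s)/N)^2$. Therefore
$$\mathbb E[J]\le1+32\sum_{N:\,c_{2N}<s}N^2\bar G(c_N)+4\sum_NN\min\Big\{1,\Big(\frac{512\,q(s)}N\Big)^2\Big\}.$$
We have $\sum_{N/2<l\le N}(2l+1)\ge3N^2/4$, and $\bar G$ is nonincreasing. By (4) at time $u-s$, the first sum is at most $\frac43q(s)$. Splitting the second sum at $N=512\,q(s)$ gives two geometric series, each at most $Cq(s)$. So $\mathbb E[J]\le Cq(s)$.

Averaging (13) over $S$ now yields
$$\sum_kg_k\Pr(U_k)\le2\sum_{j<n}a_{j+1}\bar G(a_j)+C\,\mathbb E[S\,q(S)].$$
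Finally, $s\,q(s)\le\int_s^\infty q(y)s^2y^{-2}dy$, so $\mathbb E[Sq(S)]\le I$. Together with (11) and (12), this proves the proposition. ∎

### D. Proof of Theorem 1

Apply Algorithm 1 to any timetable $A$, with $\mathcal D=[0,\infty)$, $\theta=m$ and $K=32\sqrt{1+\eta}$. For $s>0$,
$$\int_0^\infty\frac{\min\{s,y\}^2}{y^2}dy=2s,\qquad\int_0^\infty\ln\Big(1+\frac ym\Big)\frac{\min\{s,y\}^2}{y^2}dy\le2s\ln\Big(1+\frac sm\Big)+s. \tag{14}$$
The inequality uses $\ln(1+y/m)\le\ln(1+s/m)+(\ln(y/s))^+$. Since $x\ln(1+x)\le x\ln x+1$, (6) gives
$$I\le6m+\frac6K(2\eta+3)m\le7m\sqrt{1+\eta}.$$
By (5) and Proposition 3,
$$\mathbb E[\Delta^B(u)]\le C\sqrt{1+\eta}\,\big(\varphi_A(u)+m\big)\quad\text{for all }u\ge0.$$

Define $\sigma$ as follows. It simulates $\pi$ on privately generated service times, records $A_\pi$, thins it, and sends updates at the kept epochs. This is measurable, since $\varphi_A$ is right-continuous and the infimum in $r(t)$ may be restricted to rational $u-t$. Averaging the last display over $A_\pi$ and using Proposition 1 gives (2).

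By A2, we may average (2) over the decision epochs. The second claim then follows from $\bar\Delta_{\rm D}(\pi)\ge m$. ∎

### E. Proof of Theorem 2

Let $p=e^{-\eta}$. Let $S=1$ (a *long* service) with probability $p$, and $S=0$ otherwise. The Theil index and $\ln\kappa$ both equal $\eta$. Put
$$n=\lceil\eta^{1/4}p^{-1/2}\rceil,\qquad x_i=\tfrac12\,n^{i/n-1}\quad(0\le i\le n).$$
Then $x_0=1/(2n)$ and $x_n=1/2$. For large $\eta$,
$$\sqrt\eta\le n^2p\le4\sqrt\eta,\qquad \ln n\ge\eta/2,$$
and $np\to0$ as $\eta\to\infty$.

Divide time into frames of length $3$, and measure times from the start of the frame. In each frame, place $\lceil1/x_i\rceil$ decisions at $x_i$ for $1\le i\le n$, and $n^2$ decisions at $7/4$. All frames contain equally many decisions, so it suffices to compare the expected total AuD per frame.

*With acknowledgments.* Send an update at each of $x_0,\dots,x_n$ and $7/4$ at which the server is idle. The server is always idle at $x_0$ and at $7/4$.

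The age at $x_i$ is zero unless some service in this frame so far was long. If the service at $x_0$ was long, the age is at most $2$. Otherwise it is at most $x_i$. So its mean is at most $2p+npx_i\le5npx_i$. The mean age at $7/4$ is at most $2p$. The total per frame is at most
$$\sum_{i=1}^n\frac2{x_i}\,5npx_i+2n^2p=12n^2p\le48\sqrt\eta .$$

*Without acknowledgments.* Condition on the seed and fix a frame.

Suppose first that at least $n/2$ of the intervals $(x_{i-1},x_i]$ contain no update. For each such $i$,
$$\Delta(x_i)\ge x_i(1-n^{-1/n})\ge x_i\frac{\ln n}{2n}.$$
The total is then at least $(\ln n)/4\ge\eta/8$.

Otherwise, choose $N=\lceil n/2\rceil$ updates generated in $(x_0,1/2]$. For large $\eta$, exactly two of them are long with probability
$$\binom N2p^2(1-p)^{N-2}\ge\frac{n^2p^2}{10}.$$
In that event the later of the two departs after time $2$. By FCFS, the age at $7/4$ is then at least $5/4$. The expected total is at least $n^4p^2/8\ge\eta/8$.

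The ratio is therefore at least $(\eta/8)/(48\sqrt\eta)=\sqrt\eta/384$. Finally, $\bar\Delta_{\rm fb}\ge m>0$ by Proposition 1. ∎

### F. Proof of Theorem 3

Let $\pi$ be a feedback policy with $\Phi=\bar\Delta_{\rm D}(\pi)<\infty$, and recall that $\Phi\ge m$. We construct an open-loop policy with average AuD at most $C\Phi$.

*Periodic decisions.* We first show that
$$\mathbb E[S^2]\le64\,\Phi(\Phi+P). \tag{15}$$
For large $N$, we have $\sum_{j\le N}\mathbb E[\Delta^\pi(jP)]\le2N\Phi$. By Markov's inequality, at least $N/2$ of the first $N$ decisions, in expectation, have age at most $4\Phi$. One update can be used by at most $1+4\Phi/P$ such decisions. If $n_N$ is the number of services started by time $NP$, then
$$1+\mathbb E[n_N]\ge\frac{NP}{2(P+4\Phi)}.$$

Consider such a service, with start $b_k$, and put $x=\min\{S_k,NP\}$. The interval $[b_k,b_k+x)\subseteq[0,2NP)$ contains at least $\lfloor x/P\rfloor$ multiples of $P$. The ages there are at least $0,P,2P,\dots$, so they sum to at least $((x-2P)^+)^2/(2P)$. These intervals are disjoint, and $b_k$ is independent of $S_k$. Hence
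$$4N\Phi\ge\mathbb E[n_N]\,\frac{\mathbb E\big[((\min\{S,NP\}-2P)^+)^2\big]}{2P}.$$
Letting $N\to\infty$ gives $\mathbb E[((S-2P)^+)^2]\le16\Phi(P+4\Phi)$. Since $S^2\le((S-2P)^+)^2+4PS$, (15) follows.

Now apply Algorithm 1 to a simulated copy of $A_\pi$, with $\mathcal D=\{P,2P,\dots\}$, $\theta=\Phi$ and $K=32$. Let $s_1<\dots<s_n$ be kept epochs in one period $((j-1)P,jP]$. The spacing gives
$$r(s_i)\ge\Phi+jP-s_i\ge(n-i+1)\Phi .$$
Summing the resulting bounds on the gaps yields $s_n-s_1\ge(n-1)^2\Phi$. A window of length $x$ meets at most $2+x/P$ periods, so
$$N_t(x)\le\Big(2+\frac xP\Big)\Big(1+\sqrt{\min\{x,P\}/\Phi}\Big).$$
We use this bound when $\Phi<P$, and the spacing bound $N_t(x)\le1+x/\Phi$ when $\Phi\ge P$. In both cases,
$$N_t(x)^2\le72\Big(1+\frac x\Phi+\frac{x^2}{\Phi(\Phi+P)}\Big).$$
By (15), the crowding is at most $C$. By (14), $I\le Cm$. Proposition 3, (5) and Proposition 1 then bound the expected age at $jP$ by $C(\mathbb E[\Delta^\pi(jP)]+\Phi)$. Averaging over $j$ proves the claim.

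*Poisson decisions.* Let $\nu$ be the rate, and let $\Pi_t$ be a Poisson variable with mean $\nu t$. Then
$$\sum_{j\le N}\mathbb E[\Delta^\pi(\tau_j)]=\nu\int_0^\infty\mathbb E[\Delta^\pi(t)]\Pr\{\Pi_t<N\}\,dt\ge\frac\nu2\int_0^{N/(2\nu)}\mathbb E[\Delta^\pi(t)]\,dt .$$
So the limit superior of the time-average expected age is at most $4\Phi$. The age grows at rate at most one. Hence $\pi$ would have average AuD at most $4\Phi+m\le5\Phi$ under periodic decisions with $P=m$, and (15) gives $\mathbb E[S^2]\le C\Phi^2$.

Let $B$ consist of the positive multiples of $X=32\Phi$. Then $N_t(x)\le1+x/X$, so $q\le C$. Also,
$$\varphi_B(u)\le X+\mathbb E[(1+S/X)(S+X)]\le C\Phi .$$
Proposition 3 gives $\mathbb E[\Delta^B(u)]\le C\Phi$ for every $u$. ∎

### G. Proof of Proposition 4

Number the updates backward as in Appendix C. Then $a_0\le e\varepsilon$ and $g_k\le(e-1)a_k$. Extend the service times to an infinite i.i.d. sequence, and put $Y_k=\sum_{i\ge0}e^{-i}S_{k+i}$.

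If update $k$ is undelivered, (10) gives an index $j$ with
$$Y_k\ge e^{-(j-k)}(S_k+\dots+S_j)>e^{-(j-k)}a_j=a_k .$$
Each $Y_k$ has the law of $Y_0$ and is independent of $V$. Averaging over $V$,
$$\mathbb E[\Delta(u)]\le e\varepsilon+(e-1)\int_0^\infty\varepsilon e^w\Pr\{Y_0>\varepsilon e^w\}\,dw\le e\varepsilon+(e-1)\mathbb E[Y_0].$$
Since $\mathbb E[Y_0]=em/(e-1)$, the claim follows. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] Y. Dong, Z. Chen, S. Liu, P. Fan, and K. B. Letaief, "Age-upon-decisions minimizing scheduling in Internet of Things: To be random or to be deterministic?" arXiv:1910.11869, 2019.

[3] Z. Bao, Y. Dong, Z. Chen, P. Fan, and K. B. Letaief, "Age-optimal service and decision scheduling in Internet of Things," arXiv:2002.11283, 2020.

[4] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

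[5] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7492–7508, 2017.

[6] J. Holm, A. E. Kalør, F. Chiariotti, B. Soret, S. K. Jensen, T. B. Pedersen, and P. Popovski, "Freshness on demand: Optimizing age of information for the query process," arXiv:2011.00917, 2020.

[7] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309, 2021.

[8] B. C. Dean, M. X. Goemans, and J. Vondrák, "Approximating the stochastic knapsack problem: The benefit of adaptivity," *Math. Oper. Res.*, vol. 33, no. 4, pp. 945–964, 2008.

[9] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," in *Proc. ACM-SIAM SODA*, 2017.

[10] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, pp. 455–478, 2008.

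[11] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, pp. 159–186, 1974.

[12] P. Erdős, "On a theorem of Hsu and Robbins," *Ann. Math. Statist.*, vol. 20, no. 2, pp. 286–291, 1949.

[13] H. Theil, *Economics and Information Theory*. Amsterdam: North-Holland, 1967.
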